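# When Silence Proves Nothing: The Exact Regret–Communication Trade-off for Fault-Tolerant Heterogeneous Bandits over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that cooperate on a stochastic bandit over a network, each with its own set of arms. We determine the best coefficient of $\log T$ in the group regret as a function of the number of messages, for every connected network, every arm assignment and every Gaussian instance with distinct means. Policies may send arbitrary messages at arbitrary times, but must remain consistent if messages are lost. The trade-off takes place on two scales. With $\beta\log^*T$ messages, agents can stop exploring arms that are optimal for someone else, and the optimum is an explicit piecewise linear function of $\beta$. Nothing more is gained until the budget reaches $b\log\log T$, where the optimum is the value of a deterministic scheduling problem. We also find the exact budget at which the centralized optimum is reached. Lastly, a protocol that knows nothing about the topology attains this optimum on dynamic networks, including edge-Markovian ones, with any $\omega(\log\log T)$ budget. The lower bounds rest on a Lai–Robbins bound for the observations in an agent's causal past.

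## 1 Introduction

Agents that face the same uncertain options can reduce their regret by sharing observations. In recommender systems and wireless networks, they often have different options and communicate over multi-hop links that can fail. The basic design question is how much regret a given amount of communication can save.

Lee, Schmid and Yun [1] introduced a model with both heterogeneous arm sets and a general network. They analyzed UCB with Flooding and with Flooding with Absorption (FwA). Both protocols send $\Theta(T)$ messages, and their regret bounds contain clique covering numbers. They left open how to match upper and lower bounds, and they studied dynamic networks and the trade-off with communication mainly by experiment.

For heterogeneous arms on a complete network, Yang et al. [3] obtain logarithmic regret with $O(\log T)$ messages. When all observations are shared, the optimal regret constant is known from Baek and Farias [4]; see also Wang et al. [5], who stress that some arms can be explored for free. Makridis and Charalambous [6] obtain logarithmic regret on directed networks, communicating in every round.

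For identical arm sets, the Lai–Robbins constant [2] can be attained by gossip [7], and even with finitely many messages in expectation [8]. Doubly logarithmic communication appears in [9] and in anytime batched bandits [10], and random link failures are studied in [11]. To our knowledge, no exact trade-off is known for heterogeneous agents on a network.

The protocol of [8] is cheap because followers interpret their leader's silence as good news. This is unsafe if messages can be lost. We therefore require that regret stay subpolynomial under arbitrary losses, and ask how well such a policy can do when the network works.

*Contributions.* We answer this question with exact constants. Let $c_{\rm solo}$ and $c_\star$ be the optimal regret constants for isolated agents and for a centralized learner.

| Message budget | Best regret constant | Theorem |
|---|---|---|
| $\beta\log^*T$ | $\Psi(\beta)$, falling from $c_{\rm solo}$ to $c_{\rm free}$ | 4.2 |
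| $\omega(\log^*T)$ and $o(\log\log T)$ | $c_{\rm free}$ | 4.2 |
| $b\log\log T$ | $\Phi(b)$, equal to $c_\star$ exactly when $b\ge\kappa$ | 4.4, 4.6 |
| $\omega(\log\log T)$ | $c_\star$, also on unknown dynamic networks | 3.1 |

Two features are due to heterogeneity. If all agents share the same two or more arms, $\Psi$ is constant and $\kappa=\infty$. With different arm sets, $O(\log^*T)$ messages can already lower the regret constant, and $\kappa$ can be finite. The topology does not affect $c_\star$. It determines the cost of reaching $c_\star$, through Steiner forests.

## 2 System Model

We follow [1]. The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the vertices of a connected undirected graph $\mathcal G$. Agent $v$ holds a nonempty finite arm set $\mathcal K_v$, and there are $K$ arms in total. Its $i$-th pull of arm $a$ returns $X^v_{a,i}\sim\mathcal N(\mu_a,1)$. The entries of this *reward table* are independent, and the means are distinct. Our upper bounds hold for all $1$-sub-Gaussian rewards.

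Let $a^v_\star$ be the best arm in $\mathcal K_v$, with mean $\mu_\star^v$. Let $\mathcal V_a$ be the holders of $a$, and $\mathcal V_{-a}$ those for whom it is suboptimal. Put $\Delta_a^v=\mu^v_\star-\mu_a$ and, for $v\in\mathcal V_{-a}$, $\ell_a^v=2/(\Delta_a^v)^2$. If $N_a^v(T)$ counts pulls, the group regret is
$$R(T)=\sum_v\sum_{a\in\mathcal K_v}\Delta_a^vN_a^v(T).$$
We write $N_a=\sum_vN_a^v$.

In each round, every agent pulls an arm, may send messages to neighbors, and then receives messages. A message is one transmission over one edge in one direction, with arbitrary content. Let $C(T)$ be the number sent in the first $T$ rounds. A policy may use $\mathcal G$, the arm sets and a shared random seed, but knows neither $\mu$ nor $T$. All asymptotics are in $T$ with the instance fixed, and $\log^*$ is the iterated logarithm.

An *adversary* observes the run so far and may delete any message, using private randomness if it wishes. Nobody is notified of a deletion.

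**Definition 2.1.** A policy is **robust** if $\sup_{\mathcal A}\mathbb E_{\mu,\mathcal A}[R(T)]=o(T^c)$ for every $\mu$ and every $c>0$, where the supremum is over adversaries.

Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the run without losses. The **regret constant** of a policy is
$$r=\limsup_{T\to\infty}\mathbb E[R(T)]/\log T .$$

An arm is **free** if it is the best arm of some agent, called an *owner* of the arm. Otherwise it is **costly**. A *cheapest holder* of a costly arm attains $\tilde\Delta_a=\min_{v\in\mathcal V_a}\Delta^v_a$. Define
$$c_{\rm solo}=\sum_{a}\sum_{v\in\mathcal V_{-a}}\frac2{\Delta_a^v},\qquad c_{\rm free}=\sum_{a\text{ costly}}\ \sum_{v\in\mathcal V_a}\frac2{\Delta_a^v},\qquad c_\star=\sum_{a\text{ costly}}\frac2{\tilde\Delta_a}.$$

A **journey** from $x$ to $v$ is a chain of transmissions $x\to x_1\to\dots\to v$. In a run, they must be delivered in strictly increasing rounds. In a list of transmissions, they must form a subsequence. An **exchange** is the list of $2N-2$ transmissions that sweeps a fixed spanning tree to its root and back. It contains a journey between every ordered pair of distinct agents.

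## 3 Pulsed Flooding

### 3.1 The protocol

All our policies use the same UCB rule. A *record* for $(x,a)$ consists of a count $n$ and the sum $X^x_{a,1}+\dots+X^x_{a,n}$. Every agent keeps the longest record it has seen for each pair, including its own. Every message carries all of the sender's records. Cumulative records prevent an adversary from deleting only the high rewards.

Let $M_a^v(t)$ and $\hat\mu^v_a(t)$ be the total count and pooled mean of $v$'s records for $a$ at the start of round $t$. Fix a nonincreasing $\varepsilon:\mathbb N\to(0,1]$ with $\varepsilon(t)\to0$ and $\varepsilon(t)\ge(\log t)^{-1/6}$ for $t\ge3$. Agent $v$ pulls an arm of $\mathcal K_v$ that maximizes
$$\hat\mu^v_a(t)+\sqrt{\frac{2f_v(t)}{M_a^v(t)}},\qquad f_v(t)=(1+v\,\varepsilon(t))\log t. \tag{1}$$
The index is $+\infty$ if $M^v_a(t)=0$. The dependence on the identifier $v$ breaks ties between agents with equal gaps.

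**Pulsed Flooding** sets $t_1=3$ and $t_{k+1}=\lceil t_k^{1+\varepsilon(t_k)/2}\rceil$. Starting at each $t_k$, every agent broadcasts to its current neighbors for $\lceil1/\varepsilon(t_k)\rceil$ rounds. Agents need no knowledge of $N$, the topology or the other arm sets.

### 3.2 Group Regret Analysis of Pulsed Flooding

Here the graph may change in every round. Let $D_t$ be the least $h$ such that broadcasting in rounds $t,\dots,t+h-1$ creates a journey between every ordered pair of distinct agents.

**Theorem 3.1.** *Pulsed Flooding is robust, and each agent broadcasts $O(\varepsilon(T)^{-2}\log\log T)$ times by round $T$. If $\sup_t\mathbb P[D_t>h]=o(1/h)$, then $r\le c_\star$.*

The proof is in Appendix A. Since $\varepsilon$ may decay arbitrarily slowly, any $\omega(\log\log T)$ budget suffices.

The condition holds whenever the graph is connected in every round, since then $D_t<N$. It also holds for the edge-Markovian networks of [1] with birth and death rates in $(0,1)$, and for independent losses at a fixed rate below one. In both cases $D_t$ has a geometric tail.

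The constant $c_\star$ is optimal even with full information sharing [4], so the clique covering numbers of [1] can be removed entirely. The lower bound stated in [1] also has terms for free arms. Theorem 3.1 shows that those terms must be dropped, in agreement with [4, 5].

## 4 The Exact Trade-off on Every Network

### 4.1 The first scale: free arms

By round $s$, an owner has about $s$ samples of its best arm. These satisfy any other holder for a time exponential in $s$. This suggests the scale $\log^*T$.

**Definition 4.1.** Consider the pairs $(a,v)$ with $a$ free and $v\in\mathcal V_{-a}$. A list $\Lambda$ of transmissions **serves** $(a,v)$ if it contains a journey from an owner of $a$ to $v$. Put
$$\rho(\Lambda)=c_{\rm free}+\sum_{(a,v)\text{ not served}}\frac2{\Delta_a^v},\qquad \Psi(\beta)=\min\{\mathbb E\rho(\Lambda):\mathbb E|\Lambda|\le\beta\},$$
where the minimum is over random lists.

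An exchange serves every pair, so only lists of length at most $2N-2$ matter. Hence $\Psi$ is the value of a finite linear program, and is continuous, convex and piecewise linear. It starts at $\Psi(0)=c_{\rm solo}$. It reaches $c_{\rm free}$ at the length of the shortest list that serves all pairs.

**Theorem 4.2.** *Let $\beta\ge0$.*

*(a) Every robust policy with $\liminf\mathbb E[C(T)]/\log^*T\le\beta$ has $r\ge\Psi(\beta)$.*

*(b) There is one robust policy with $\mathbb E[C(T)]\le(\beta+o(1))\log^*T$ and $r\le\Psi(\beta)$ for every $\mu$.*

*(c) Every robust policy with $\mathbb E[C(T)]=o(\log\log T)$ has $r\ge c_{\rm free}$.*

### 4.2 The second scale: costly arms

Under logarithmic regret, only $O(\log s)$ samples of a costly arm exist at round $s$. They satisfy a holder for a time polynomial in $s$. We therefore measure time by the **clock** $u=\log\log t$.

**Definition 4.3.** A **plan** of length $L>0$ is a finite list of events with nondecreasing times in $[0,L]$. An event is a transmission or a *batch* $(x,a,y)$, in which a holder $x$ takes $y>0$ units of a costly arm $a$.

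- A batch that occurs by time $u$ is *known* to $v$ at time $u$ if $x=v$, or if the batch is followed by a journey from $x$ to $v$ that ends by time $u$.
- A plan is **feasible** if, for every costly $a$, every $v\in\mathcal V_a$ and every $u\in[0,L]$, the batches of $a$ known to $v$ at time $u$ have total size at least $\ell_a^ve^u$.
- A batch $(x,a,y)$ at time $u$ costs $\Delta_a^x\,y\,e^{-u}$.

Define
$$\Phi(b)=\inf\left\{\frac{\text{total cost}}{L}:\ \text{feasible plans of any length $L$ with at most $bL$ transmissions}\right\}.$$

Two feasible plans can be concatenated by shifting the second by the length $L_1$ of the first and multiplying its sizes by $e^{L_1}$. Lengths, costs and transmission counts then add, so $\Phi$ is convex. It is nonincreasing, and isolated agents taking small batches show that $\Phi\le c_{\rm free}$. In particular, $\Phi$ is continuous on $(0,\infty)$.

**Theorem 4.4.** *Let $b>0$.*

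*(a) Every robust policy with $\limsup\mathbb E[C(T)]/\log\log T\le b$ has $r\ge\Phi(b)$.*

*(b) There is one robust policy with $C(T)\le(b+o(1))\log\log T$ and $r\le\Phi(b)$ for every $\mu$.*

The policy in (b) solves the planning problem for estimated means, in the tradition of Graves and Lai [15]. It runs the plan with a random phase, a device from randomized doubling [16]. Rule (1) takes over whenever the plan fails to deliver.

### 4.3 The cost of centralized performance

If $w$ is a cheapest holder of $a$, the samples it needs by round $t$ suffice for another holder $v$ until round $t^{(\Delta_a^v/\Delta_a^w)^2}$. Each holder thus has a deadline for hearing from $w$ again.

**Definition 4.5.** If some costly arm has two cheapest holders, set $\kappa=\infty$. Otherwise, for each costly $a$ with cheapest holder $w$ and each other holder $v$, create a **demand** $(w,v,\tau)$ with $\tau=2\log(\Delta_a^v/\Delta_a^w)$.

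Let $\nu(L)$ be the least size of a list of transmissions, with nondecreasing times in $(0,L]$, such that for each demand every interval $(u,u+\tau]\subseteq(0,L]$ contains a journey from $w$ to $v$. Set $\kappa=\lim_{L\to\infty}\nu(L)/L$.

The function $\nu$ is superadditive and $O(L)$. So the limit exists, is finite, and equals $\sup_L\nu(L)/L$.

**Theorem 4.6.** *Every robust policy has $r\ge c_\star$. If $r=c_\star$, then $\liminf\mathbb E[C(T)]/\log\log T\ge\kappa$. For $b>0$, we have $\Phi(b)=c_\star$ if and only if $b\ge\kappa$.*

When $\kappa=\infty$, this shows that the budget of Theorem 3.1 cannot be improved. When $\kappa$ is finite, it has a topological description. Let $\mathrm{SF}(h)$ be the least number of edges of a forest in $\mathcal G$ that connects the endpoints of every demand with $\tau\le h$.

**Proposition 4.7.** *If $\kappa<\infty$ and $S=\max_{h>0}\mathrm{SF}(h)/h$, then $S\le\kappa\le4(\log_2N+3)S$.*

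Two cases have closed forms. In both, the lower bound follows by counting transmissions in disjoint intervals, and a periodic list attains it.

- Suppose all demands have the same source and the same $\tau$. Then $\kappa\tau$ is the size of a minimum Steiner tree on their endpoints.
- Suppose all demands have the same source $w$, which is adjacent to all their targets. Then
$$\kappa=\sum_{\text{targets }v}\ \max_{\text{costly }a\in\mathcal K_v}\frac1{2\log(\Delta_a^v/\Delta_a^w)}.$$

The results of this section are proved in Appendices C–E.

## 5 A Causal Lower Bound

A pull by $x$ in round $s\le T$ is **visible** to $v$ at time $T$ if $x=v$, or if some journey from $x$ to $v$ uses only rounds in $[s,T]$. Let $Q_a^v(T)$ be the number of visible pulls of $a$.

**Theorem 5.1.** *For every robust policy, every arm $a$, every $v\in\mathcal V_{-a}$ and every $\delta\in(0,1)$,*
$$\mathbb P\big[Q_a^v(T)\le(1-\delta)\,\ell_a^v\log T\big]\to0 .$$

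All our lower bounds follow from this theorem, which is proved in Appendix B. The usual change of measure [2] is not enough, because the decision not to send can depend on rewards. Silence can then inform $v$ about pulls that are not visible.

We construct an adversary that reproduces the same silence on an instance where $a$ is optimal for $v$. It only needs to mute agents permanently. The theorem is a statistical counterpart of the principle that knowledge requires message chains [12]; see [13] for the role of silence under crashes.

## 6 Conclusion

For robust policies on a heterogeneous network, communication lowers the regret constant on two scales: $\log^*T$ for free arms and $\log\log T$ for costly arms. We determined the optimal constant on both scales and showed that it does not change between them.

The results are asymptotic, and they count messages rather than bits. Our messages contain up to $NK$ records. The policies of Section 4 know the network and the arm sets, and $\Phi$ is given by a variational formula rather than a closed form. The lower bounds use an adaptive adversary, and we do not know whether the same constants hold against oblivious losses.

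## A Proof of Theorem 3.1 – Regret Upper Bound

We first state two lemmas about rule (1). For later use, we allow an agent to override the rule by *forced* pulls in $O(\log^2t)$ of the first $t$ rounds, with a deterministic constant. All other pulls are *index* pulls. Both kinds enter the records. The lemmas hold for every pattern of sent and lost messages.

**Lemma A.1.** *There are a constant $B$ and an integrable function $Z\ge0$ of the reward table such that, for all $T$, the index pulls up to round $T$ cause regret at most $Z+B\log T$. In particular, every such policy is robust.*

**Lemma A.2.** *Let $\eta(t)=(\log t)^{-1/5}$. There is a function $T_0$ of the reward table, with $\mathbb E\log T_0<\infty$, such that the following hold for $t\ge T_0$.*

*(i) $M^v_{a^v_\star}(t)\ge t/2$.*

*(ii) If $v\in\mathcal V_{-a}$, then $M_a^v(t)\ge(1-\eta(t))\ell_a^vf_v(t)$.*

*(iii) If $v\in\mathcal V_{-a}$ makes an index pull of $a$ in round $t$, then $M_a^v(t)\le(1+\eta(t))\ell_a^vf_v(t)$.*

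*(iv) If $v\in\mathcal V_a$, every pooled mean of records for $a$ with total count at least $M_a^v(t)$ is within $\eta(t)$ of $\mu_a$.*

If a journey from $w$ to $v$ uses only rounds in $[s,t)$, then
$$M_a^v(t)\ge M_a^w(s)\quad\text{for every }a. \tag{2}$$
Combining this with (i) and (iii), and enlarging $T_0$ by a constant, gives:

*(v) Suppose $T_0\le s<t$ and $\log t\le s^{2/3}$. If a journey from an owner of $a$ to $v\in\mathcal V_{-a}$ uses only rounds in $[s,t)$, then $v$ makes no index pull of $a$ in round $t$.*

We now prove the theorem. Write $\varepsilon_k=\varepsilon(t_k)$. Since $\log\log t_{k+1}\ge\log\log t_k+\varepsilon_k/3$, there are $O(\varepsilon(T)^{-1}\log\log T)$ pulses by round $T$. Each lasts at most $2/\varepsilon(T)$ rounds. This gives the broadcast count.

Fix $\delta\in(0,1/2)$. Let $F$ be the event that $T_0\le T^\delta$ and every pulse starting in $[T^\delta,T]$ connects all pairs. Pulse $k$ fails with probability $o(\varepsilon_k)$, and these $\varepsilon_k$ sum to at most $1+3\log(1/\delta)$. Hence $\mathbb P[F]\to1$.

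Assume $F$, with $T$ large. For $t\in[T^{2\delta},T]$, let $k$ be the last pulse completed before $t$. Then $\log t\le(1+\varepsilon_k/2)\log t_k+2$, and so $t_k\ge T^\delta$. By (v), only owners pull free arms in round $t$.

For a costly arm $a$, let $w$ be the cheapest holder with the largest identifier, and let $v\ne w$ be another holder. By (2), (ii) and $\eta(t_k)=o(\varepsilon_k)$,
$$\frac{M_a^v(t)}{(1+\eta(t))\ell_a^vf_v(t)}\ge\frac{\ell_a^w}{\ell_a^v}\cdot\frac{(1+w\varepsilon_k)(1-o(\varepsilon_k))}{(1+v\varepsilon_k)(1+\varepsilon_k/2)}>1 .$$
The last step holds because either $\ell^w_a>\ell^v_a$, or they are equal and $w\ge v+1$. By (iii), only $w$ pulls $a$ during $[T^{2\delta},T]$, and it does so at most $(1+o(1))\ell_a^w\log T$ times.

Apply Lemma A.1 to the rounds before $T^{2\delta}$ and to the event $F^c$. This gives $r\le c_\star+2B\delta$. Let $\delta\to0$. ∎

### A.1 Proof of Lemma A.1

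We adapt the standard UCB argument [14, Ch. 8]. For a nonzero vector $n=(n_x)_{x\in\mathcal V_a}$ of counts with sum $|n|$, let $\hat\mu_a(n)$ be the pooled mean of the corresponding prefixes of the table. Every estimate used by an agent has this form. Let $g$ be a quarter of the smallest difference between two means.

Let $Z_1$ count the rounds $t$ in which $\hat\mu_a(n)+\sqrt{2f_1(t)/|n|}<\mu_a-g$ for some $a,n$. For fixed $t,a,n$, this has probability at most $e^{-f_1(t)}e^{-|n|g^2/2}$. This is summable, because $e^{-f_1(t)}\le t^{-1}e^{-(\log t)^{5/6}}$ for $t\ge3$. So $Z_1$ is integrable.

Let $Z_2$ be the largest $|n|$ with $\hat\mu_a(n)>\mu_a+g$ for some $a$, or $0$ if there is none. Then $\mathbb EZ_2\le\sum_{a,n}|n|e^{-|n|g^2/2}<\infty$.

Outside the $Z_1$ exceptional rounds, the best arm of $v$ has index at least $\mu_\star^v-g$. An index pull of a suboptimal $a$ then requires
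$$M_a^v(t)\le\max\{Z_2,\ f_v(t)/(2g^2)\}.$$
Each pull increases $M_a^v$, and $f_v(t)\le(N+1)\log T$. Summing over $v$ and $a$ proves the lemma. ∎

### A.2 Proof of Lemma A.2

Let $W=\sup_{a,n}|n|^{1/3}|\hat\mu_a(n)-\mu_a|$. Since $\mathbb P[W>y]\le\sum_{a,n}2e^{-y^2|n|^{1/3}/2}$, all moments of $W$ are finite. Put $T_0=\exp(2W^{12}+B')$ for a large constant $B'$. Fix $t\ge T_0$ and write $\lambda=\log t$, so that $W\le\lambda^{1/12}$.

Consider a round $s\in[\sqrt t,t]$ and put $f=f_v(s)$. If an arm has count $M\le(2f/W^2)^3$, its bonus $\sqrt{2f/M}$ is at least the error bound $WM^{-1/3}$. Otherwise $WM^{-1/3}\le W^3/(2f)$. So every index is at least the true mean minus $O(\lambda^{-3/4})$.

Suppose $v$ makes an index pull of a suboptimal $a$ in round $s$, with $M\ge\ell^v_af$. Then $WM^{-1/3}=O(\lambda^{-1/4})$, so $\sqrt{2f/M}\ge\Delta_a^v-O(\lambda^{-1/4})$. Thus $M\le(1+O(\lambda^{-1/4}))\ell_a^vf$. Taking $s=t$ gives (iii).

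It also follows that at most $\sqrt t+O(\lambda^2)$ of the first $t$ pulls of $v$ are suboptimal. This gives (i). It further gives a round $s\in[t/2,t)$ in which $v$ makes an index pull of $a_\star^v$ with count at least $t/4$. That index is at most $\mu_\star^v+O(t^{-1/4})$. Hence, for suboptimal $a$ and $M=M_a^v(s)$,
$$\sqrt{2f_v(s)/M}-WM^{-1/3}\le\Delta_a^v+O(t^{-1/4}).$$

If $M\ge\ell^v_af_v(t)$, then (ii) holds. Otherwise $M=O(\lambda)$, and the second term on the left is $O(\lambda^{-1/4})$ times the first. So $M\ge(1-O(\lambda^{-1/4}))\ell_a^vf_v(s)$. Since $f_v(s)\ge f_v(t)-O(1)$, this proves (ii).

Finally, the counts in (iv) are $\Omega(\lambda)$ by (i) and (ii), so the error is $O(\lambda^{-1/4})$. ∎

## B Proof of Theorem 5.1 – Causal Lower Bound

Put $\Delta=\Delta_a^v$ and $n=(1-\delta)\ell_a^v\log T$. Obtain $\mu'$ from $\mu$ by raising $\mu_a$ by $D>\Delta$. Choose $D$ so that $(1-\delta)D^2/\Delta^2\le1-\delta/2$ and the means stay distinct. Under $\mu'$, every pull of another arm costs $v$ at least $D-\Delta$.

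For a vector $k=(k_x)_{x\in\mathcal V_a}$ with $|k|\le n$, let $A_k$ be the event that, in the run without losses, exactly $k_x$ pulls of $a$ by each $x$ are visible to $v$ at time $T$. These are necessarily the first $k_x$ such pulls. There are at most $(n+1)^N$ such vectors.

Let $\mathbb P_k$ be the law under which the entries $X^x_{a,i}$ with $i\le k_x$ have mean $\mu'_a$, all other entries follow $\mu$, and no message is lost.

**Lemma B.1.** *There is an adversary $\mathcal A_k$ with $\mathbb E_{\mu',\mathcal A_k}[R(T)]\ge(D-\Delta)(T-n)\,\mathbb P_k[A_k]$.*

By robustness, $\mathbb P_k[A_k]\le T^{\delta/8-1}$ for large $T$, uniformly in $k$.

Under $\mathbb P$, the log-likelihood ratio $\log(d\mathbb P/d\mathbb P_k)$ of the tables is Gaussian. Its mean is $|k|D^2/2\le(1-\delta/2)\log T$ and its variance is $|k|D^2\le2\log T$. It therefore exceeds $(1-\delta/4)\log T$ with probability at most $T^{-\delta^2/64}$. Hence
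$$\mathbb P[A_k]\le T^{1-\delta/4}\,\mathbb P_k[A_k]+T^{-\delta^2/64}\le T^{-\delta/8}+T^{-\delta^2/64}.$$
Summing over the polylogarithmically many $k$ proves the theorem. ∎

### B.1 Proof of Lemma B.1

Alongside the real run under $\mu'$, the adversary simulates a *virtual* run with the same seed and no losses. It permanently **marks** an agent $x$ as soon as, in the virtual run, either

- $x$ chooses arm $a$ for the $(k_x+1)$-th time, before seeing the reward; or
- $x$ receives a message whose sender was marked when sending it.

An unmarked agent gets its real reward in the virtual run. A marked agent gets a virtual reward that the adversary draws privately, with the law prescribed by $\mathbb P_k$. In the real run, the adversary deletes exactly the messages sent by marked agents.

We claim that an agent has the same history in both runs for as long as it is unmarked. Assume this holds at the start of a round. An agent that is unmarked after choosing its arm chooses the same arm in both runs, sees the same reward and sends the same messages.

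Now let $x'$ be unmarked at the end of the round, and let $x$ be a neighbor. If $x$ was unmarked at sending time, then $x'$ receives the same message from $x$, or none, in both runs. If $x$ was marked, it sent nothing to $x'$ in the virtual run, since otherwise $x'$ would be marked. Anything it sent in the real run was deleted. This proves the claim.

An unmarked agent $x$ pulls $a$ at most $k_x$ times, and $\mu'$ agrees with $\mu$ on all other arms. So every virtual reward has, given the past, the law prescribed by $\mathbb P_k$. The virtual run thus has law $\mathbb P_k$.

If $v$ is marked by time $T$, tracing the marks backwards shows that the $(k_x+1)$-th pull of $a$ by some $x$ is visible to $v$ in the virtual run. So when the virtual run lies in $A_k$, agent $v$ stays unmarked. It then pulls $a$ only $k_v\le n$ times in the real run, and its regret is at least $(D-\Delta)(T-n)$. ∎

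## C Proof of Theorem 4.2 – The Scale $\log^*T$

In the lower bounds we may assume $r<\infty$.

**Lemma C.1.** *Consider a robust policy with $r<\infty$. Let $0\le z_i\le t_i'<t_i$ be deterministic, with $t_i'\to\infty$ and $z_i+\log t_i'=o(\log t_i)$. Suppose that, with probability tending to one, no message is sent in $(t_i',t_i]$. If $\Lambda_i$ lists the messages sent in $(z_i,t_i]$, then*
$$\mathbb E[R(t_i)]/\log t_i\ge\mathbb E\rho(\Lambda_i)-o(1).$$

*Proof.* Suppose that $(t_i',t_i]$ is silent. Let $v\in\mathcal V_{-a}$, where either $a$ is costly or $(a,v)$ is not served by $\Lambda_i$. A visible pull of $a$ by another agent was either made by round $z_i$, or is a suboptimal pull made by round $t_i'$. There are at most $Nz_i+O(R(t_i'))$ such pulls, and this bound has expectation $o(\log t_i)$.

Fix $\delta>0$. By Theorem 5.1, with probability tending to one, all such pairs have $N_a^v(t_i)\ge(1-\delta)\ell_a^v\log t_i$. Then $R(t_i)\ge(1-\delta)\rho(\Lambda_i)\log t_i$. Since $\rho$ is bounded, the lemma follows. ∎

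### C.1 Parts (a) and (c)

For (a), let $z_1=3$ and $z_{i+1}=\lceil\exp(z_i^3)\rceil$. We have $z_{i+1}\ge e^{z_i}$ and $4z_{i+1}^3\le\exp(4z_i^3)$. So $\log^*T+O(1)$ of these numbers are at most $T$.

Let $m_i$ be the expected number of messages in $(z_i,z_{i+1}]$. The hypothesis gives $m_i\le\beta+o(1)$ along a subsequence. The clock range $[2\log z_i,3\log z_i]$ contains $\lfloor\sqrt{\log z_i}\rfloor$ disjoint windows of length $\sqrt{\log z_i}$. Along the subsequence, one of them contains $o(1)$ messages in expectation.

Let $(t_i',t_i]$ be the rounds of that window. Lemma C.1 applies, and $\mathbb E|\Lambda_i|\le m_i$. So $r\ge\Psi(\beta)$ by continuity.

For (c), the hypothesis implies that for each integer $L$, some clock window $(iL,(i+1)L]$ with $i\ge1$ contains fewer than $1/L$ messages in expectation. Apply Lemma C.1 to these windows as $L\to\infty$, with $z=0$, and use $\rho\ge c_{\rm free}$. ∎

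### C.2 Part (b)

*The policy.* Take $z_1$ large and $z_{i+1}=\lceil\exp\sqrt{z_i}\rceil$. Since $z_{i+1}^{1/4}\ge\exp(z_i^{1/4})$, at most $\log^*T+O(1)$ of these numbers are at most $T$. Draw $\sigma_i$ independently and uniformly from $[\log\log z_i,\log\log z_i+i]$. Stage $i$ begins in round $s_i=\lceil\exp\exp\sigma_i\rceil$. For large $z_1$, we have $s_i+4N<z_{i+1}$ and $\log s_{i+1}\le s_i^{2/3}$.

Agents always use rule (1). If $i$ is a perfect square, stage $i$ opens with an exchange, in whose second half the root announces its pooled means. In every stage, the agents then compute an optimal mixture in Definition 4.1 for the last announced means, using lists of length at most $2N-2$. They draw $\Lambda_i$ from it with fresh shared randomness and execute it, one transmission per round. An agent with missing or tied estimates uses the empty list.

*Analysis.* The policy is robust by Lemma A.1. It sends at most $\beta\log^*T+O(\sqrt{\log^*T})$ messages in expectation.

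Fix $T$ and let $i$ be its stage, which takes one of two deterministic values. Let $F$ be the event that the latest exchange began after $T_0$ and that $\log\log T\ge\sigma_i+\sqrt i$. Since $\sigma_i$ has density $1/i$, we have $\mathbb P[F]\to1$.

On $F$, the announced means are within $o(1)$ of $\mu$ by (iv). So they have the same order as $\mu$, and the average of $\rho(\Lambda_i)$ over the fresh randomness is at most $\Psi(\beta)+o(1)$.

Still on $F$, the regret up to round $2s_i$ is at most $Z+O(e^{-\sqrt i})\log T$. After that round, served pairs make no pulls, by (v). Every other suboptimal pair makes at most $(1+o(1))\ell_a^v\log T$ pulls, by (iii). Thus
$$R(T)\le Z+(\rho(\Lambda_i)+o(1))\log T\quad\text{on }F.$$
Lemma A.1 handles $F^c$. ∎

## D Proof of Theorem 4.4 – The Scale $\log\log T$

Write $t(u)=\lfloor\exp\exp u\rfloor$. We assign clock value $0$ to rounds $1$ and $2$.

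### D.1 Part (a): from runs to plans

Assume $r<\infty$. Fix $\delta>0$, and let $U=I\delta$ and $T=t(U)$ for a large integer $I$. We turn the first $T$ rounds into a plan of length $U$. List all messages and all pulls of costly arms in the order in which they occur, each at the clock value of its round. Treat each pull as a batch of size $e^{2\delta}$.

Call $i\in\{0,\dots,I-1\}$ *bad* if $Q_a^v(t(i\delta))<\ell_a^ve^{(i-1)\delta}$ for some costly $a$ and some $v\in\mathcal V_a$. For each bad $i$, add at time $i\delta$ a batch $(v,a,\ell_a^ve^{(i+1)\delta})$ for every costly $a$ and every $v\in\mathcal V_a$. These batches cost $e^\delta c_{\rm free}$ in total.

Whether or not $i$ is bad, each holder now knows at least $\ell_a^ve^{(i+1)\delta}$ units at time $i\delta$. So the plan is feasible. By Theorem 5.1, the probability that $i$ is bad tends to zero. The added batches therefore cost $o(U)$ in expectation.

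Let $\bar R(t)=\mathbb E[R(t)]$. By Abel summation, the other batches have expected cost
$$O(1)+e^{2\delta}\sum_{t=3}^T\frac{\bar R(t)-\bar R(t-1)}{\log t}\le O(1)+e^{2\delta}\sum_{t=3}^T\frac{\bar R(t)}{t\log^2t}\le(e^{2\delta}r+o(1))\,U .$$

Every realization of the plan costs at least $U\,\Phi(C(T)/U)$. Jensen's inequality and monotonicity give $e^{2\delta}r\ge\Phi(b+\delta)$. Let $\delta\to0$. ∎

### D.2 Part (b): from plans to policies

*The policy.* Use rule (1) with $\varepsilon(t)=(\log t)^{-1/6}$ for $t\ge3$. For $j\ge j_0$, with $j_0$ large, draw $\sigma_j$ uniformly from $[j^4,j^4+j^3]$ and $\zeta_j$ uniformly from $[1,2]$, all independently. Stage $j$ opens in round $s_j=\lceil\exp\exp\sigma_j\rceil$ with an exchange.

Halfway through the exchange, the root rounds its pooled means to the nearest multiples of $j^{-2}$, obtaining $\tilde\mu$. A *candidate* is a plan that

- has length $L\in[1,j]$, at most $j$ events and total batch size at most $j$;
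- has at most $bL$ transmissions;
- is feasible for $\tilde\mu$ with all requirements multiplied by $1+2/j$.

The root announces a candidate whose cost per unit length under $\tilde\mu$ is within $1/j$ of the infimum. It announces no plan if $\tilde\mu$ is undefined or has ties, or if there is no candidate. An agent that receives no plan takes no part in executing one.

Copies of the plan start at the clock values $\sigma_j+(\zeta_j+k)L$, $k=0,1,\dots$, as long as they end by $\sigma_{j+1}-1$. In a copy starting at clock value $q$, an event at time $u$ is *due* in round $\lceil\exp\exp(q+u)\rceil$. A batch of size $y$ is executed as $\lceil ye^q\rceil$ forced pulls, and a transmission takes one round. Each event starts once it is due and the rounds allotted to its predecessor are over. Every agent holding the plan can compute this schedule.

*Robustness and messages.* A copy starting at $q$ uses at most $2je^q$ rounds, and starting values are at least $1$ apart. So the events due by a round $t$ of stage $j$ use $O(j\log t)=O(\log^2t)$ rounds in total. Hence Lemmas A.1 and A.2 apply, and the policy is robust. It also follows that every event due by round $t/2$ is finished before round $t$.

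Put $U=\log\log T$ and $J=\lfloor U^{1/4}\rfloor$. Then $C(T)\le b(U+J)+2NJ$, as required.

*Quality of the plan.* Suppose $T_0\le s_j$ and $j$ is large. By (2) and (iv), $\|\tilde\mu-\mu\|_\infty\le j^{-2}$. So $\tilde\mu$ and $\mu$ have the same costly arms, and their requirements differ by a factor $1+O(j^{-2})$. Every candidate is therefore feasible for $\mu$ with requirements multiplied by $1+1/j$. Its costs under $\mu$ and $\tilde\mu$ differ by $O(1/j)$.

Conversely, fix $\delta>0$ and any plan allowed in the definition of $\Phi(b)$. Repeat it until its length is at least $1$, and multiply its sizes by $1+\delta$. The result is a candidate for all large $j$. So the announced plan satisfies, under $\mu$,
$$\text{cost}/L\le\Phi(b)+o(1), \tag{3}$$
where the error term is deterministic.

*Regret.* Let $j\in\{J-1,J\}$ be the stage of round $T$. Let $F$ be the event that $T_0\le s_j$ and $\sigma_j+3j\le U\le\sigma_{j+1}-3j$. Each $\sigma_i$ has density $i^{-3}$, and $\mathbb E\log T_0<\infty$. Hence $\mathbb P[F^c]=O(J^{-2})$. Since $R(T)\le Z+O(J\log T)$ always holds, $F^c$ contributes $o(\log T)$.

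Assume $F$, and let $t'=2\lceil\exp\exp(\sigma_j+2j)\rceil$. The index pulls before $t'$ and the forced pulls of earlier stages cost at most $Z+O(je^{-j}\log T)$.

For $t\in[t',T]$, the clock value of $\lfloor t/2\rfloor$ lies in a copy of the plan, and all events up to that value are finished. So for costly $a$ and $v\in\mathcal V_a$,
$$M_a^v(t)\ge(1+1/j)\,\ell_a^v\log\lfloor t/2\rfloor>(1+\eta(t))\,\ell_a^vf_v(t),$$
where we used $\log t\ge e^{j^4}$. By (iii), there are no index pulls of costly arms in $[t',T]$. By (v), applied to the opening exchange, there are no suboptimal index pulls of free arms either.

It remains to count the forced pulls of stage $j$. Condition on the table, all $\sigma_i$, and the $\zeta_i$ with $i<j$. This determines $F$ and the plan, and leaves $\zeta_j$ uniform.

Consider a batch $(x,a,y)$ at time $u$. Its copy starting at $q$ begins by round $T$ only if $q\le U-u$. Ignoring rounding, the expected regret of all its copies is thus at most
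$$\Delta_a^x\,y\cdot\frac1L\int_{-\infty}^{U-u}e^q\,dq=\frac{\Delta_a^x\,y\,e^{-u}}{L}\log T .$$
Rounding adds $O(JU)$ pulls in total. Summing over batches and using (3) gives $r\le\Phi(b)$. ∎

## E Proofs of Theorem 4.6 and Proposition 4.7 – The Threshold $\kappa$

### E.1 Necessity

For costly $a$, put $\ell_a=2/\tilde\Delta_a^2$. Theorem 5.1, applied to a cheapest holder, shows that $(\ell_a-N_a(T)/\log T)^+\to0$ in probability, and hence in $L^1$. Moreover,
$$R(T)\ge\sum_{a\text{ costly}}\Big[\tilde\Delta_aN_a(T)+\sum_{x\in\mathcal V_a}(\Delta_a^x-\tilde\Delta_a)N_a^x(T)\Big].$$
Hence $r\ge c_\star$. If $r=c_\star$, the same inequality forces the following limits in $L^1$:
$$\frac{N_a(T)}{\log T}\to\ell_a,\qquad\frac{N_a^x(T)}{\log T}\to0\ \text{ unless $x$ is a cheapest holder}. \tag{4}$$

Assume $r=c_\star$ and fix $\delta>0$. Below, $o_{\mathbb P}(1)$ denotes a term that tends to zero in probability as $u\to\infty$.

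First suppose that $a$ has two cheapest holders $w,w'$. If the clock window $(u-\delta,u]$ is silent, then by (4),
$$Q_a^w(t(u))+Q_a^{w'}(t(u))\le N_a(t(u))+N_a(t(u-\delta))=(1+e^{-\delta}+o_{\mathbb P}(1))\,\ell_ae^u .$$
By Theorem 5.1, the probability of silence tends to zero. Hence $\liminf\mathbb E[C(T)]/\log\log T\ge1/\delta$ for every $\delta$, as required when $\kappa=\infty$.

Now suppose $\kappa<\infty$. If there are no demands, there is nothing to prove. Otherwise consider a demand $(w,v,\tau)$ for arm $a$. If the clock window $(u-\tau-\delta,u]$ contains no journey from $w$ to $v$, then
$$Q_a^v(t(u))\le N_a^w(t(u-\tau-\delta))+\sum_{x\ne w}N_a^x(t(u))=(e^{-\delta}+o_{\mathbb P}(1))\,\ell_a^ve^u ,$$
by (4) and $\ell_a^we^{-\tau}=\ell_a^v$. By Theorem 5.1, the probability that there is no such journey tends to zero.

Let $U=\log\log T$, and list the messages with clock values in $(0,U]$. Add an exchange at each time $i\delta\in(0,U]$ for which some demand has no journey in $(i\delta-\tau-\delta,i\delta]$. This adds $o(U)$ transmissions in expectation.

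For each demand, every interval $(u,u+\tau+2\delta]\subseteq(0,U]$ now contains a journey. Divide all times by $\theta=1+2\delta/\tau_{\min}$, where $\tau_{\min}$ is the smallest $\tau$. The resulting list meets Definition 4.5, so
$$\mathbb E[C(T)]+o(U)\ge\nu(U/\theta).$$
Divide by $U$, let $T\to\infty$, and then let $\delta\to0$.

By Theorem 4.4(b), it follows that $\Phi(b)\ge c_\star$ for every $b>0$, and that equality requires $b\ge\kappa$.

### E.2 Sufficiency

Let $b\ge\kappa$, and take a list attaining $\nu(L)\le\kappa L$. For each costly $a$, let its cheapest holder $w$ take a batch at each time $i\delta\in[0,L]$ that raises its total to $\ell_a^we^{(i+1)\delta}$. Let every other holder $v$ take one batch of size $\ell_a^w$ at time $0$.

That batch covers $v$ for $u\le\tau$. For $u>\tau$, a journey in $(u-\tau,u]$ delivers at least $\ell_a^we^{u-\tau}=\ell_a^ve^u$ units. So the plan is feasible.

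As $L\to\infty$, its cost per unit length tends to $c_\star(e^\delta-1)/\delta$. Letting $\delta\to0$ gives $\Phi(b)\le c_\star$. This completes the proof of Theorem 4.6. ∎

### E.3 Proof of Proposition 4.7

We may assume that there is a demand. Every interval of length $h$ contains journeys for all demands with $\tau\le h$, and hence at least $\mathrm{SF}(h)$ transmissions. So $\kappa\ge S$.

For the upper bound, we round periods to powers of two, as in inventory scheduling [17]. For each $h=2^i$ with $i\in\mathbb Z$, take a forest attaining $\mathrm{SF}(2h)$. Sweep each of its trees inward and outward at every multiple of $h$. This meets every demand with $h\le\tau<2h$, so
$$\kappa\le\sum_h\frac{2\,\mathrm{SF}(2h)}{h}.$$

Every term is at most $4S$, and the terms with $2h<1/S$ vanish. At most $\log_2N+1$ terms have $1/S\le2h\le N/S$. Since $\mathrm{SF}\le N$, the terms with $2h>N/S$ sum to at most $8S$. The total is at most $4(\log_2N+3)S$. ∎
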